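\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\prb}{\textsc{dgs-partition}}
\newcommand{\dgs}{\textsc{dgs}}
\newcommand{\E}{\operatorname{E}}

\title{Finding ordered node groups in directed graphs\\
with asymptotically optimal guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed graph segmentation places the nodes of a network into a sequence of
$k$ groups. Each node pays for its distance to the centroid of its group, and
each edge between two groups pays a penalty that depends on whether it points
forward or backward. For fixed centroids, Kumpulainen and Tatti gave a $k-1$
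approximation. Algorithms for uniform metric labeling give $2r$, where
$r\ge1$ is the ratio of the two penalties.

We beat both guarantees for every $k\ge3$ and every $1<r<\infty$. Our ratio is
at most $1+r$, and it is at most $(1+o(1))\gamma$ as $k$ grows, uniformly in
$r$, where $\gamma=(k-1)(1+r)/(k-1+r)$. The algorithm works for arbitrary
assignment costs. For such costs we show that no ratio below $\gamma$ is
possible under the Unique Games Conjecture.

We also prove lower bounds for $L_2$ loss with a single feature. Here $1+r$ is
exactly the best ratio that depends only on $r$, and $k-1$ is exactly the best
ratio that depends only on $k$.
\end{abstract}

\section{Introduction}

In a citation network or a discussion thread, the direction of an edge tells
us which of its two nodes came first. A useful summary of such a network
consists of groups of similar nodes, arranged in an order that most edges
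respect.

Kumpulainen and Tatti~\cite{KT23} formalized this task as directed graph
segmentation, or \dgs. The goal is a sequence of $k$ groups that minimizes the
$L_2$ loss of the node features, plus $\lambda_f$ for each forward cross edge
and $\lambda_b$ for each backward cross edge. The central step of their method
is \prb, in which the centroids are given. They showed that this step is
\textbf{NP}-hard for $k\ge3$, and that rounding a linear program yields a $k-1$
approximation. Their proof allows any non-negative costs for assigning nodes
to groups.

We determine how far this guarantee can be improved. The answer depends on the
ratio $r$ of the larger penalty to the smaller one, through the quantities
\begin{equation}\label{eq:gamma}
 \gamma=\frac{(k-1)(1+r)}{k-1+r}
 \qquad\text{and}\qquad
 \gamma'=\frac{(k-1)(1+r)}{2(k-1)+r}\ \ge\ \frac{\gamma}{2}.
\end{equation}

Our main result, Theorem~\ref{thr:main}, is a polynomial-time algorithm with
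expected approximation ratio
\begin{equation}\label{eq:alpha}
 \alpha^*=\min\left\{1+r,\quad (k-1)\frac{r+1}{r+2},\quad
 \left(\sqrt{\gamma}+\sqrt{2\ln\Bigl(1+\frac{k-1}{r}\Bigr)}\right)^{2}\right\}.
\end{equation}
This ratio is below $k-1$ whenever both penalties are positive. It equals
$\gamma$ for $k=3$, and it is $(1+o(1))\gamma$ for large $k$, whatever the
value of $r$. The first two terms come from adapting familiar roundings to
directed edges. The third term requires a new rounding, and it is the one that
matters when $r$ and $k$ are comparable.

We complement the algorithm with lower bounds under the Unique Games
Conjecture. For arbitrary assignment costs, no ratio below $\gamma$ is
possible. For $L_2$ loss, no ratio below $\gamma'$ is possible, and the best
ratio is $(1-o(1))(1+r)$ when $r/k\to0$. Our algorithm is therefore
asymptotically optimal for $L_2$ loss both when $r/k\to0$ and when
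$r/k\to\infty$. If one penalty is zero, then $\gamma'=k-1$, so in that case
the original guarantee cannot be improved at all. Table~\ref{tab:summary}
compares the bounds.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:related}
reviews earlier results. We give the linear program in Section~\ref{sec:lp},
the lower bounds in Section~\ref{sec:complexity}, and the algorithm in
Section~\ref{sec:round}. The last two can be read independently.
Section~\ref{sec:conclusions} lists what remains open.

\begin{table}[t]
\centering
\caption{Approximation ratios for $r>1$. The lower bounds assume the Unique
Games Conjecture and hold up to an arbitrarily small $\epsilon$. The symbol
$\sim$ hides a factor $1\pm o(1)$.}
\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
 & \multicolumn{2}{c}{guarantee} & \multicolumn{2}{c}{lower bound}\\
Case & previous & this paper & arbitrary costs & $L_2$ loss\\
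\midrule
$k\to\infty$, any $r$ & $\min(k-1,2r)$ & $\sim\gamma$ & $\gamma$ & $\gamma'$\\
$r/k\to0$ & $2r$ & $1+r$ & $\sim 1+r$ & $\sim 1+r$\\
$r=k\to\infty$ & $k-1$ & $\sim k/2$ & $\sim k/2$ & $\sim k/3$\\
$k=3$ & $2$ & $\gamma$ & $\gamma$ & $\gamma'$\\
$r=\infty$ & $k-1$ & unchanged & $k-1$ & $k-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary notation and problem definition}\label{sec:prel}

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, and write
$[k]=\{1,\dots,k\}$. We represent an ordered partition by a labeling
$\sigma:V\to[k]$. Giving label $i$ to vertex $v$ costs $c_v^i\ge0$. An edge
from label $i$ to label $j$ costs
\[
 \lambda(i,j)=\begin{cases}
 \lambda_f & \text{if } i<j,\\
 0 & \text{if } i=j,\\
 \lambda_b & \text{if } i>j.
 \end{cases}
\]
The cost of a labeling is
\[
 q(\sigma)=\sum_{v\in V}c_v^{\sigma(v)}
 +\sum_{(u,v)\in E}\lambda(\sigma(u),\sigma(v)).
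\]

\begin{problem}[\prb]
The input consists of $G$, $k$, the penalties $\lambda_f,\lambda_b$, and the
assignment costs. The task is to minimize $q(\sigma)$ over all labelings.
\end{problem}

We speak of \emph{$L_2$ loss} if $c_v^i=\|a(v)-\mu_i\|_2^2$ for given feature
vectors $a(v)$ and centroids $\mu_i$, as in~\cite{KT23}, and of
\emph{arbitrary costs} if the $c_v^i$ are unrestricted. In \dgs{} the loss is
$L_2$, the centroids are also optimized, and every group must be non-empty.

Reversing the labels swaps the penalties, so we assume
$0\le\lambda_f\le\lambda_b$. We also assume that $k\ge3$ and $\lambda_b>0$,
since \prb{} is otherwise solvable in polynomial time~\cite{KT23}. All input
numbers are rational. We set $r=\lambda_b/\lambda_f\in[1,\infty]$. For
$r=\infty$, Eq.~\eqref{eq:gamma} is read as $\gamma=\gamma'=k-1$.

We will need three properties of the penalty:
\begin{align}
 \lambda(i,j)&\le\lambda(i,t)+\lambda(t,j),\label{eq:triangle}\\
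 \lambda(i,j)+\lambda(j,i)&=\lambda_f+\lambda_b &&\text{if } i\ne j,
 \label{eq:sym}\\
 \lambda(j,i)&\le r\,\lambda(i,j) &&\text{if } r<\infty.\label{eq:reverse}
\end{align}
The first holds because one of the steps $i\to t$ and $t\to j$ has the same
direction as $i\to j$ whenever $i\ne j$. The other two follow from the
definition.

We call a task \emph{UG-hard} if it is \textbf{NP}-hard under the Unique Games
Conjecture~\cite{Khot}. A proof of the conjecture was recently
announced~\cite{UGT}. Given that result, our lower bounds are
\textbf{NP}-hardness results. They apply to randomized algorithms unless
$\mathbf{NP}\subseteq\mathbf{BPP}$.

\section{Related work}\label{sec:related}

\textbf{Directed graph segmentation.}
The closest work is that of Kumpulainen and Tatti~\cite{KT23}. Their program
charges an edge in proportion to the distance between its labels, and their
rounding compares cumulative sums with one random threshold. This gives $k-1$
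in general. For $r=1$ they obtain $(k+1)/3$ by shuffling the labels. Two of
our three roundings build on their threshold rule.

\textbf{Metric labeling.}
For $r=1$ and arbitrary costs, \prb{} is uniform metric labeling. Kleinberg
and Tardos~\cite{KlT} gave a $2$ approximation for it and an integrality gap
of $2-2/k$. Boykov, Veksler, and Zabih~\cite{BVZ} reached the factor $2$ by
local search. Replacing both penalties by $\lambda_b$ thus gives a $2r$
approximation for \prb. We claim no algorithmic improvement for $r=1$. Our
linear program is that of Chekuri, Khanna, Naor, and Zosin~\cite{CKNZ}, used
with an asymmetric distance. Hirai and Mizutani~\cite{HM} studied which
asymmetric distances permit exact optimization.

\textbf{Rounding on the simplex.}
The reduction to pairs of points that differ in two coordinates is due to
C\u{a}linescu, Karloff, and Rabani~\cite{CKR}, and the analysis of
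infinitesimal differences follows Karger et al.~\cite{KKSTY}. Our first
rounding is the exponential clocks rule~\cite{GHYZ,BNS}, for which only the
directed analysis is ours.

\textbf{Hardness from integrality gaps.}
Manokaran, Naor, Raghavendra, and Schwartz~\cite{MNRS} converted integrality
gaps for metric labeling into UG-hardness. Ene, Vondr\'ak, and Wu~\cite{EVW}
extended this to a broad class of problems, and Chekuri and Madan~\cite{CM}
applied the extension to directed multicut. We use the same extension. Our
first gap instance is a directed version of the example in~\cite{KlT}. The
graph of the second is the standard gadget that simulates an undirected edge
(see~\cite{CM}). The third borrows a Ramsey coloring from the lower bound for
private learning of Alon, Livni, Malliaris, and Moran~\cite{ALMM}.

\section{Linear program relaxing the partition problem}\label{sec:lp}

Let $\Delta$ be the set of probability vectors on $[k]$, and let $e_i$ be the
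$i$th unit vector. The program has a vector $x_v\in\Delta$ for each vertex and
a non-negative $k\times k$ matrix $y_{uv}$ for each edge:
\begin{equation}\label{eq:lp}
\begin{aligned}
 \textsc{Minimize}\quad & \sum_{v\in V}\sum_i c_v^i x_v^i
   +\sum_{(u,v)\in E}\sum_{i,j}\lambda(i,j)\,y_{uv}^{ij}\\
 \textsc{subject to}\quad & \sum_j y_{uv}^{ij}=x_u^i,\qquad
   \sum_j y_{uv}^{ji}=x_v^i,\qquad (u,v)\in E,\ i\in[k].
\end{aligned}
\end{equation}
In other words, $y_{uv}$ is a coupling of $x_u$ and $x_v$. The program has
size $O(kn+k^2m)$. Every labeling gives a feasible solution of the same cost,
so the value of the program is at most the optimum of \prb.

\section{Computational complexity}\label{sec:complexity}

We prove two lower bounds. In both, $k$, $\lambda_f$, and $\lambda_b$ are
fixed, and the graphs are unweighted and have no parallel edges.

\begin{theorem}\label{thr:hard}
For every $\epsilon>0$, it is UG-hard to approximate \prb{} with arbitrary
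costs within $\gamma-\epsilon$.
\end{theorem}

\begin{theorem}\label{thr:hardl2}
Consider \prb{} with $L_2$ loss and one feature, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] It is UG-hard to approximate the problem within $\gamma'-\epsilon$.
For $\lambda_f=0$, this factor is $k-1-\epsilon$.
\item[(ii)] There is a constant $K$, depending only on $\epsilon$, such that
for $k\ge Kr$ it is UG-hard to approximate the problem within
$(1-\epsilon)(1+r)$.
\end{enumerate}
\end{theorem}

\subsection{Reduction from integrality gaps}

Let $\mathcal C$ be a finite non-empty set of non-negative rational vectors of
length $k$. A \emph{weighted instance over $\mathcal C$} asks to minimize a sum
of unary terms $w\,c^{\sigma(v)}$, with $c\in\mathcal C$, and binary terms
$w\,\lambda(\sigma(u),\sigma(v))$. Each term has its own rational weight
$w\ge0$. A vertex may occur in any number of unary terms, including none. The
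\emph{LP value} of the instance is the value of Eq.~\eqref{eq:lp} with the
terms weighted accordingly.

We use the following result, in the form stated in~\cite[Theorem~3.4]{CM} and
restricted to arity at most two. Its \emph{basic LP} has a distribution for
each variable and a coupling for each binary term, exactly as in
Eq.~\eqref{eq:lp}.

\begin{theorem}[Ene, Vondr\'ak, and Wu~\cite{EVW}]\label{thr:evw}
Let $\Psi$ be a finite set of unary and binary functions on $[k]$, with values
in $[0,1]$, that contains the indicator of $i\ne j$. Consider minimizing
non-negatively weighted sums of functions from $\Psi$. Suppose that some
instance has basic LP value $A$ and optimum $A'>A$. Then for every small
$\epsilon>0$ there is $\theta>0$ such that it is UG-hard to distinguish
instances with optimum at most $(A+\epsilon)\theta$ from instances with
optimum at least $(A'-\epsilon)\theta$.
\end{theorem}

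The next lemma removes the weights.

\begin{lemma}\label{lem:transfer}
Suppose that a weighted instance over $\mathcal C$ has LP value at most $A>0$
and optimum at least $A'>A$. Then it is UG-hard to approximate \prb{} within
any constant below $A'/A$. This holds even if every cost vector has the form
$c/N^2$, where $c\in\mathcal C$ and the integer $N$ is the same for all
vertices.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thr:evw} to $\mathcal C$ and $\lambda$, scaled into
$[0,1]$, together with the indicator of $i\ne j$. By Eq.~\eqref{eq:sym}, each
use of the indicator can be replaced by two binary terms. So it is UG-hard to
decide whether a weighted instance has optimum at most $T$ or at least $T'$,
where $T'/T$ is a constant as close to $A'/A$ as we like.

We first make the weights small integers. Let $\beta$ be the smallest positive
value and $B$ the largest value occurring in $\lambda$ and $\mathcal C$. Let
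$M$ be the number of terms, and fix a small $\eta>0$. Scale the weights and
the thresholds so that $T=(BM+1)/\eta$. Replace each weight $w$ by
$\lceil\min(w,T'/\beta)\rceil$, which is $O(M)$. The cost of a labeling grows
by at most $BM$. A labeling that cost at least $T'$ still does, because a
non-zero term whose weight was capped costs at least $T'$ by itself.

Next, discard the binary terms with $u=v$, which are zero. Replace every other
binary term of weight $w$ by $w$ paths of length two from $u$ to $v$, each
with a new middle vertex. By Eq.~\eqref{eq:triangle}, the optimum is
unchanged. Let $n'$ be the current number of vertices, and let $N$ be the
least positive integer with $B/N^2\le\min(1/n',\lambda_b)$. Give each of these
vertices the cost vector $c/N^2$ for an arbitrary $c\in\mathcal C$. This adds
between $0$ and $1$ to the cost of any labeling.

Finally, replace each unary term $w\,c^{\sigma(v)}$ by $wN^2$ new vertices
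with cost vector $c/N^2$, each joined to $v$ by two opposite edges. Such
pendant vertices are also used in~\cite{KT23}. A pendant vertex that disagrees
with $v$ pays at least $\lambda_b\ge B/N^2$, so we may assume that it agrees.
The optimum is again unchanged.

The resulting instance has polynomial size, and its optimum is either at most
$(1+\eta)T$ or at least $T'$.
\end{proof}

If $\mathcal C$ consists of vectors $((a-\mu_i)^2)_{i\in[k]}$ for fixed
centroids $\mu_i$, then the lemma produces instances with $L_2$ loss: divide
all features and centroids by $N$. The centroids that we use below are not
distinct. They can be made distinct by a perturbation that changes $A$ and
$A'$ arbitrarily little.

\subsection{Two small gap instances}

A non-constant labeling of a strongly connected graph has a forward edge and a
backward edge, so it costs at least $\lambda_f+\lambda_b$. Both instances rely
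on this observation.

\begin{proof}[Proof of Theorem~\ref{thr:hard}]
Take the cycle $v_k\to v_{k-1}\to\dots\to v_1\to v_k$. Vertex $v_t$ pays
$\lambda_f+\lambda_b$ for label $t$ and nothing for the other labels. Every
labeling, constant or not, costs at least $\lambda_f+\lambda_b$.

Let $x_{v_t}$ be uniform on $[k]\setminus\{t\}$. On the edge $(v_{t+1},v_t)$,
couple label $t$ with label $t+1$, and every other label with itself. On the
edge $(v_1,v_k)$, couple $k$ with $1$, and every other label with itself. This
solution costs $\lambda_f+\lambda_b/(k-1)$. The ratio of the two costs is
$\gamma$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:hardl2}(i)]
We may assume $\gamma'>1$. Let $\mu_i=1$ for odd $i$ and $\mu_i=0$ for even
$i$. Take four vertices $s,u,v,t$ and the five edges
\[
 s\to u\to t,\qquad s\to v\to t,\qquad t\to s,
\]
each of weight $1$. There are two unary terms, both of weight
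$\lambda_f+\lambda_b$: one for $u$ with feature $1$, and one for $v$ with
feature $0$. A constant labeling pays one of them, and the graph is strongly
connected. So the optimum is at least $\lambda_f+\lambda_b$.

Draw $i$ uniformly from $[k-1]$. Give $s$ the label $i$ and $t$ the label
$i+1$. Give $u$ the odd one and $v$ the even one of these two labels. This
random labeling defines the four vectors $x$ and the couplings on the two
paths from $s$ to $t$. The unary terms vanish, and each path costs
$\lambda_f$. On the edge $(t,s)$ we use a different coupling, which pairs $k$
with $1$ and every other label with itself. The total cost is
$2\lambda_f+\lambda_b/(k-1)$. The ratio is $\gamma'$, and
Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Gap instance for a case when $k$ is large}

The cycle in Theorem~\ref{thr:hard} uses sets of free labels that overlap
without being nested, and squared distances do not provide such sets. They do
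provide nested sets, if we place the centroids on a Cantor set. To prove
Theorem~\ref{thr:hardl2}(ii), we show that nested sets are enough.

\begin{lemma}\label{lem:ramsey}
For every $\epsilon>0$ there are integers $h,N$ and an undirected graph $H$,
with non-negative rational edge weights summing to $1$, with the following
properties. Each vertex $v$ has a binary string $\pi_v$ and a distribution
$z_v$ on the strings in $\{0,1\}^h$ that extend $\pi_v$.
\begin{enumerate}
\item[(a)] The distributions of adjacent vertices have total variation
distance at most $1/N$.
\item[(b)] If $f(v)\in\{0,1\}^h$ extends $\pi_v$ for every $v$, then the edges
$uv$ with $f(u)\ne f(v)$ have total weight at least $(2-\epsilon)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $N\ge2$ and then $\eta>0$ such that
\begin{equation}\label{eq:choice}
 \frac{2(1-(N+2)\eta)}{N+1}\ge\frac{2-\epsilon}{N},
\end{equation}
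and choose an integer $g$ with $2^{-g}\le\eta$. Let $P=\{g,2g,\dots,h\}$. By
Ramsey's theorem, we can take the multiple $h$ of $g$ so large that every
coloring of the $(N+1)$-subsets of $P$ with $(\lfloor1/\eta\rfloor+1)^{N+1}$
colors has a monochromatic set of size $2N+3$.

For $b\in\{0,1\}^h$ and an $N$-subset $S$ of $P$, let $v(b,S)$ be the set of
prefixes of $b$ whose lengths lie in $S$. These sets are the vertices of $H$.
Two vertices are adjacent if they share $N-1$ strings. Let $\pi_v$ be the
shortest string in $v$. To sample from $z_v$, choose a uniform string in $v$
and pad it with zeros. Property~(a) follows.

It remains to find the weights. By the minimax theorem, it suffices to show
that for every \emph{random} map $f$ as in~(b), some edge is cut with
probability at least $(2-\epsilon)/N$. The weights can then be taken rational,
as they solve a linear program with integer coefficients.

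Fix such a random map, and draw $b$ uniformly and independently of $f$. Let
$D(S)$ be the length of the longest common prefix of $b$ and $f(v(b,S))$. Then
$D(S)\ge\min S$. Since $v(b,S)$ depends only on the first $\max S$ bits of
$b$, we also have
\begin{equation}\label{eq:tail}
 \Pr[D(S)\ge\max S+g]\le2^{-g}\le\eta.
\end{equation}

Color each set $U=\{p_0<\dots<p_N\}\subseteq P$ by the vector whose $j$th
entry is
\[
 \bigl\lfloor \Pr[D(U\setminus\{p_j\})\le p_j]/\eta\bigr\rfloor,
 \qquad j=0,\dots,N.
\]
Let $u_0<t_0<u_1<\dots<t_N<u_{N+1}$ be a monochromatic set, and put
$S_j=\{t_0,\dots,t_N\}\setminus\{t_j\}$. In both $S_j\cup\{u_j\}$ and
$S_j\cup\{u_{j+1}\}$, the added element has index $j$. These two sets have the
same color, so
\begin{equation}\label{eq:flat}
 \Pr[u_j<D(S_j)\le u_{j+1}]\le\eta.
\end{equation}

The vertices $v(b,S_0),\dots,v(b,S_N)$ are pairwise adjacent. Consider the
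cycle that visits them in this order. If $f$ is constant on the cycle, then
all $D(S_j)$ have a common value, which exceeds $u_0$. This value either
exceeds $u_{N+1}\ge\max S_0+g$ or lies in some $(u_j,u_{j+1}]$. By
Eqs.~\eqref{eq:tail} and~\eqref{eq:flat}, this has probability at most
$(N+2)\eta$. Otherwise $f$ cuts at least two of the $N+1$ edges of the cycle.
Averaging over $b$ and over these edges, and using Eq.~\eqref{eq:choice}, we
find the required edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:hardl2}(ii)]
We may assume $\epsilon<1/2$. Take $H$ from Lemma~\ref{lem:ramsey}, and let
$B=\lfloor k/2^h\rfloor$. Assign the strings of $\{0,1\}^h$ to the labels
$1,\dots,k$ periodically. The first $B2^h$ labels form $B$ consecutive blocks,
each of which lists all strings in the same order.

Fix a rational $\tau\in(0,1/4]$. For a string $\pi$ of length $s$, write
$\langle\pi\rangle=\sum_{t=1}^{s}\pi_t\tau^t$. A label with string $b$ gets
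the centroid $\langle b\rangle$. If $b$ extends $\pi$, then
$|\langle\pi\rangle-\langle b\rangle|\le2\tau^{s+1}$. Otherwise the first
differing bit shows that $|\langle\pi\rangle-\langle b\rangle|\ge\tau^s/2$.

Give each vertex $v$ of $H$ a unary term with feature $\langle\pi_v\rangle$
and weight $\tau^{-2s-1}$, where $s$ is the length of $\pi_v$. This term is at
most $4\tau$ on labels whose string extends $\pi_v$, and at least $1/(4\tau)$
on the others. Replace each edge of $H$ by two opposite edges of the same
weight. For small $\tau$, property~(b) and Eq.~\eqref{eq:sym} show that the
optimum is at least $(\lambda_f+\lambda_b)(2-\epsilon)/N$.

Let $x_v$ choose a string from $z_v$ and, independently, a uniform block. For
an edge of $H$, use property~(a) to couple the two strings so that they differ
with probability at most $1/N$, and use this coupling in both directions.
Equal strings are placed in the same block, at no cost. Now consider two
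distinct strings. In the direction from the earlier string to the later one,
we keep the block and pay $\lambda_f$. In the other direction, we advance to
the cyclically next block and pay at most $\lambda_f+\lambda_b/B$ in
expectation. The LP value is thus at most
$(2\lambda_f+\lambda_b/B)/N+4\tau|V(H)|$.

As $\tau\to0$, the ratio of the two bounds tends to
\[
 (1+r)\,\frac{2-\epsilon}{2+r/B}.
\]
If $k\ge 2^h(1+1/\epsilon)r$, then $B\ge r/\epsilon$, and this limit exceeds
$(1-\epsilon)(1+r)$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Rounding algorithms for finding an approximately optimal partition}
\label{sec:round}

We now turn to the main result. In this section $r$ is finite, and we scale
all costs so that $\lambda_f=1$ and $\lambda_b=r$.

\begin{theorem}\label{thr:main}
Let $k\ge3$ and $1\le r<\infty$, and let $\alpha^*$ be given by
Eq.~\eqref{eq:alpha}. Solving Eq.~\eqref{eq:lp} and rounding the solution with
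$O(kn)$ operations yields an $\alpha^*$ approximation in expectation for
\prb{} with arbitrary costs. Moreover, $\alpha^*<k-1$, we have
$\alpha^*=\gamma$ when $k=3$, and
\[
 \alpha^*\le\Bigl(1+O\bigl((\ln k/k)^{1/3}\bigr)\Bigr)\gamma,
\]
where the hidden constant is absolute.
\end{theorem}

The algorithm draws one random function $R:\Delta\to[k]$ and sets
$\sigma(v)=R(x_v)$ for all $v$. We first reduce the analysis to small changes
of $x$, and then give one rounding for each term of Eq.~\eqref{eq:alpha}.

\subsection{Reduction to forward moves}

A \emph{move} of size $\epsilon$ from $i$ to $j$ takes $x\in\Delta$ to
$x'=x+\epsilon(e_j-e_i)\in\Delta$. It is \emph{forward} if $i<j$. We call $R$
a \emph{$(\kappa,\alpha)$-rounding} if $\Pr[R(x)=i]\le\kappa x^i$ for all $x$
and $i$, and every forward move satisfies
\begin{equation}\label{eq:move}
 \E[\lambda(R(x),R(x'))]\le\alpha\epsilon+O(\epsilon^2).
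\end{equation}
The hidden constant may depend on $k$ and $r$, but not on $x$ or $\epsilon$.

\begin{lemma}\label{lem:moves}
For any feasible solution of Eq.~\eqref{eq:lp}, a $(\kappa,\alpha)$-rounding
gives
\begin{equation}\label{eq:expected}
 \E[q(\sigma)]\le\kappa\sum_{v\in V}\sum_i c_v^ix_v^i
 +\alpha\sum_{(u,v)\in E}\sum_{i,j}\lambda(i,j)\,y_{uv}^{ij}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on the assignment costs is immediate. Split a forward move into $N$
equal moves, apply Eq.~\eqref{eq:triangle}, and let $N\to\infty$. This removes
the error term from Eq.~\eqref{eq:move}. A move from $i$ to $j<i$ is the
reverse of a forward move, so by Eq.~\eqref{eq:reverse} its expected penalty
is at most $r\alpha\epsilon$. Hence every move from $i$ to $j$ has expected
penalty at most $\alpha\epsilon\lambda(i,j)$.

We can transform $x_u$ into $x_v$ by making a move of size $y_{uv}^{ij}$ from
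$i$ to $j$ for each pair $i\ne j$. The intermediate vectors lie in $\Delta$,
since at most $x_u^i$ is taken from coordinate $i$ in total. Another
application of Eq.~\eqref{eq:triangle} finishes the proof.
\end{proof}

\subsection{Rounding for a case when $r$ or $k$ is small}

\begin{lemma}\label{lem:clocks}
There is a $(1,1+r)$-rounding.
\end{lemma}

\begin{proof}
Draw independent exponential variables $Z_1,\dots,Z_k$ of rate $1$, and let
$R(x)$ be the label $t$ that minimizes $Z_t/x^t$, where $Z_t/0=\infty$. The
ratio $Z_t/x^t$ is exponential with rate $x^t$, so $\Pr[R(x)=t]=x^t$.

Consider a forward move from $i$ to $j$, and let
$P_{st}=\Pr[R(x)=s,\ R(x')=t]$. Only the ratio of $i$ increases, and only the
ratio of $j$ decreases. So the label can change only from $i$ or to $j$. Label
$i$ loses probability $\epsilon$, and each label $t\notin\{i,j\}$ keeps its
probability. Consequently,
\[
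 P_{ij}+\sum_{t\notin\{i,j\}}P_{it}=\epsilon
 \qquad\text{and}\qquad P_{it}=P_{tj}\quad(t\notin\{i,j\}).
\]
Since $i<j$, at least one of the steps $i\to t$ and $t\to j$ is forward. The
expected penalty is therefore
\[
 P_{ij}+\sum_{t\notin\{i,j\}}P_{it}\bigl(\lambda(i,t)+\lambda(t,j)\bigr)
 \le(1+r)\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cyclic}
There is a $\bigl(1,(k-1)\frac{r+1}{r+2}\bigr)$-rounding.
\end{lemma}

\begin{proof}
Let $\xi=1/((k-2)(r+2))$, so that $(k-1)\xi<1$. Choose each $s\in[k-1]$ with
probability $\xi$, and $s=0$ otherwise. Divide $(0,1]$ into intervals of
lengths $x^t$, in the order $s+1,\dots,k,1,\dots,s$. Let $R(x)$ be the label
whose interval contains a uniform random threshold. Then $\Pr[R(x)=t]=x^t$.

Fix $s$. A move of size $\epsilon$ from $t$ to a neighbor $t'$ in this order
shifts a single breakpoint, so its expected penalty is
$\epsilon\lambda(t,t')$. We split a forward move from $i$ to $j$ into such
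moves and apply Eq.~\eqref{eq:triangle}. Write $z=j-i$. If $s<i$ or $s\ge j$,
the route is $i,i+1,\dots,j$, with $z$ forward steps. For the other $z$ values
of $s$, the route is $i,i-1,\dots,1,k,k-1,\dots,j$, with one forward step and
$k-1-z$ backward steps. The expected penalty is thus at most
$\epsilon\phi(z)$, where
\[
 \phi(z)=z+\xi z\bigl(1+r(k-1-z)-z\bigr).
\]
This is a concave quadratic with $\phi(k-2)=\phi(k-1)=(k-1)\frac{r+1}{r+2}$,
so this value is its maximum over the integers.
\end{proof}

\subsection{Rounding for the general case}

When $r$ is close to $k$, both ratios above are about $2\gamma$. Threshold
rounding in the natural order is expensive for long moves, which shift many
breakpoints. Exponential clocks are expensive because a forward move may push
the label backward. A plain mixture of the two need not help, since both
effects can occur for the same move.

Algorithm~\ref{alg:window} separates these effects with a random pivot $\ell$.
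A forward move that crosses the pivot does not push the label backward, and
long moves are likely to cross it. For $x\in\Delta$ we write
\[
 F_t=x^1+\dots+x^t,\qquad F_0=0,\qquad J_t=(F_{t-1},F_t].
\]
The algorithm has a parameter $\delta\in(0,1/2)$ and uses the constants
\[
 p=\frac{r}{k-1+r},\qquad L=\ln\frac1p,\qquad \nu=\frac L\delta,
 \qquad \kappa=\frac1{1-2\delta}.
\]

\begin{algorithm}[t]
\caption{Window rounding. Lines 1--2 are executed once, and the other lines
compute $R(x)$ for a given $x$.}
\label{alg:window}
draw $\ell$ uniformly from $[k-1]$ and $\rho$ uniformly from
 $[\delta,1-\delta]$\;
draw independent exponential variables $Z_1,\dots,Z_k$ of rate $\nu$\;
$Q\gets$ the label with $\rho\in J_Q$\;
$I\gets(\rho-\delta,\rho)$ if $\rho\le F_\ell$ (\emph{left case}), and
 $I\gets(\rho,\rho+\delta)$ otherwise (\emph{right case})\;
$w^t\gets$ the length of $J_t\cap I$, for each $t\in[k]$\;
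$M\gets\{t : Z_t<w^t\}$, the set of \emph{marked} labels\;
\Return $\min(M\cup\{Q\})$ in the left case, and $\max(M\cup\{Q\})$ in the
 right case\;
\end{algorithm}

\begin{lemma}\label{lem:window}
Algorithm~\ref{alg:window} is a $(\kappa,\kappa\gamma+\nu)$-rounding.
\end{lemma}

\begin{proof}
The density of $\rho$ is at most $\kappa$. Since $I\subseteq[0,1]$, the
lengths $w^t$ sum to $\delta$, and so
\begin{equation}\label{eq:empty}
 \Pr[M=\emptyset\mid\ell,\rho]=e^{-\nu\delta}=p.
\end{equation}
In the left case $Q\le\ell$, and every marked label is at most $Q$. In the
right case $Q>\ell$, and every marked label is at least $Q$. In particular,
$Q$ affects the output only if $M$ is empty.

\medskip\noindent\textbf{Label probabilities.}
Let $T$ be an independent exponential variable of rate $\nu$, and put
$S=\max(\delta-T,0)$. Fix $\ell$ and $\rho$. In the left case, for $t<Q$, the
output exceeds $t$ exactly when no label up to $t$ is marked. This has
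probability
\[
 e^{-\nu\max(F_t-\rho+\delta,\,0)}=\Pr[\rho-S>F_t].
\]
For $t\ge Q$, both $R(x)>t$ and $\rho-S>F_t$ are impossible. So $R(x)$ is
distributed as the label whose interval contains $\rho-S$. In the right case,
for $t\ge Q$, the output is at most $t$ with probability
\[
 e^{-\nu\max(\rho+\delta-F_t,\,0)}=\Pr[\rho+S\le F_t].
\]
So $R(x)$ is distributed as the label whose interval contains $\rho+S$.

Now fix only $\ell$. A label $t\le\ell$ can be returned only in the left case,
so its probability is at most $\Pr[\rho-S\in J_t]\le\kappa x^t$. Likewise, a
label $t>\ell$ has probability at most $\Pr[\rho+S\in J_t]\le\kappa x^t$.

\medskip\noindent\textbf{Forward moves.}
Consider a move of size $\epsilon$ from $i$ to $j>i$, and use primes for the
quantities computed from $x'$. We have $F'_t=F_t-\epsilon$ for $i\le t<j$, and
$F'_t=F_t$ otherwise. Let
\[
 s=\frac{j-i}{k-1}=\Pr[i\le\ell<j].
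\]
We split the outcomes into three events.

\smallskip
1. \emph{The vectors $x$ and $x'$ are in different cases.}
This requires $i\le\ell<j$ and $\rho\in(F'_\ell,F_\ell]$. Then
$R(x)\le\ell<R(x')$, so the penalty is $1$. The contribution to the expected
penalty is at most $\kappa\epsilon s$.

\smallskip
2. \emph{The cases agree and $M=M'$.}
The output changes only if $M=\emptyset$ and $Q\ne Q'$. Then $Q<Q'$, so the
penalty is $1$, and $\rho\in(F'_t,F_t]$ for some $t\ne\ell$ with $i\le t<j$.
The expected number of indices $t\ne\ell$ in this range is $j-i-s=(k-2)s$. By
Eq.~\eqref{eq:empty}, the contribution is at most $\kappa\epsilon p(k-2)s$.

\smallskip
3. \emph{The cases agree and $M\ne M'$.}
Both vectors use the same window $I$, and each $w^t$ changes by at most
$\epsilon$. Given $\ell$ and $\rho$, the marks therefore change independently,
each with probability at most $\nu\epsilon$. Outcomes in which two or more
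marks change contribute $O(\epsilon^2)$. So do the outcomes in which one of
$\rho-\delta$, $\rho$, $\rho+\delta$ is within $\epsilon$ of some $F_t$,
because this condition on $\rho$ has probability $O(\epsilon)$. We discard
both kinds of outcomes.

Now $Q=Q'$, and no breakpoint enters or leaves $I$. The indices $t$ with
$i\le t<j$ and $F_t\in I$ form a range $g,\dots,h-1$, which is non-empty since
otherwise $w=w'$. Thus $w'=w+\epsilon(e_h-e_g)$, where $g$ and $h$ depend only
on $\ell$ and $\rho$. Either $g$ loses its mark or $h$ gains one.

A lost mark in the left case cannot decrease the output, and neither can a
gained mark in the right case. Given $\ell$ and $\rho$, only one of the two
cases applies, so these outcomes contribute at most $\nu\epsilon$ in total.
Two possibilities remain, each with penalty at most $r$.

Suppose that $h$ gains a mark in the left case. The output changes only if
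$h<Q$ and no smaller label is marked. From $h<Q$ we get
$\rho-\delta<F_{h-1}\le F_h<\rho$, that is, $F_h\in I$. By the definition of
$h$, this forces $h=j$. Hence $\ell\ge Q>j$ and $\rho\in(F_j,F_j+\delta)$.
Given $\ell$ and $\rho$, we need $Z_t\ge w^t$ for all $t<j$ and
$w^j\le Z_j<w^j+\epsilon$. This has probability at most
\[
 \nu\epsilon\,e^{-\nu(w^1+\dots+w^j)}=\nu\epsilon\,e^{-\nu(F_j-\rho+\delta)}.
\]
Integrating over $\rho\in(F_j,F_j+\delta)$ gives at most
$\kappa\epsilon(1-p)$ for each $\ell>j$.

Suppose that $g$ loses its mark in the right case. The output changes only if
$g>Q$ and no larger label is marked. Then $\rho<F_{g-1}\le F_g<\rho+\delta$,
which forces $g=i$. Hence $\ell<Q<i$ and $\rho\in(F_{i-1}-\delta,F_{i-1})$.
Given $\ell$ and $\rho$, we need $Z_t\ge w^t$ for all $t>i$ and
$w^i-\epsilon\le Z_i<w^i$. This has probability at most
\[
 \nu\epsilon\,e^{-\nu(w^i+\dots+w^k-\epsilon)}
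 =\nu\epsilon\,e^{-\nu(\rho+\delta-F_{i-1})}+O(\epsilon^2).
\]
Integrating over $\rho$ gives at most $\kappa\epsilon(1-p)+O(\epsilon^2)$ for
each $\ell<i$.

The conditions $\ell>j$ and $\ell<i$ are disjoint, and their total probability
is at most $1-s$. So the third event contributes at most
$\nu\epsilon+\kappa\epsilon r(1-p)(1-s)+O(\epsilon^2)$.

\medskip\noindent\textbf{Total.}
The three events together give
\[
 \E[\lambda(R(x),R(x'))]\le\nu\epsilon
 +\kappa\epsilon\Bigl(s\bigl(1+p(k-2)\bigr)+(1-s)\,r(1-p)\Bigr)+O(\epsilon^2),
\]
and none of the error terms depends on $x$. By the choice of $p$,
\[
 1+p(k-2)=\gamma\qquad\text{and}\qquad r(1-p)=\frac{r(k-1)}{k-1+r}<\gamma.
\]
This proves Eq.~\eqref{eq:move} with $\alpha=\kappa\gamma+\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
In Lemma~\ref{lem:window}, choose $2\delta=\sqrt{2L}/(\sqrt\gamma+\sqrt{2L})$.
Then
\[
 \kappa\gamma+\nu=\frac{\gamma}{1-2\delta}+\frac L\delta
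 =\bigl(\sqrt\gamma+\sqrt{2L}\bigr)^2,
 \qquad L=\ln\Bigl(1+\frac{k-1}{r}\Bigr).
\]
Lemmas~\ref{lem:clocks}--\ref{lem:window} thus give a
$(\kappa,\alpha)$-rounding for each term $\alpha$ of Eq.~\eqref{eq:alpha}.
Each of them takes $O(k)$ operations per vertex, and each satisfies
\begin{equation}\label{eq:slack}
 \alpha\ge\kappa\gamma\ge\tfrac43\kappa.
\end{equation}
We use the one with the smallest $\alpha$. By Lemma~\ref{lem:moves}, the
expected cost is at most $\alpha^*$ times the value of Eq.~\eqref{eq:lp}.

The second term of Eq.~\eqref{eq:alpha} is below $k-1$, and it equals $\gamma$
when $k=3$. For the last claim, let $\zeta=(\ln k/k)^{1/3}<1$. If
$r\le\zeta k$, then
\[
 \frac{1+r}{\gamma}=1+\frac r{k-1}\le1+\tfrac32\zeta.
\]
If $r>\zeta k$, then $\gamma\ge\frac12\min(k-1,1+r)\ge\zeta k/3$, while
$L\le\ln k=\zeta^3k$. So the third term is at most
$(1+\sqrt6\,\zeta)^2\gamma$.
\end{proof}

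The roundings lose less on the assignment costs than on the edges. For fixed
$k$, this lets us optimize the centroids as well without a worse ratio.

\begin{corollary}
Let $k\ge3$ and $1\le r<\infty$. Solving at most $n^{3k}$ linear programs of
size $O(kn+k^2m)$ yields an $\alpha^*$ approximation in expectation for \dgs.
\end{corollary}

\begin{proof}
Enumerate all sequences of $k$ ordered triples of vertices whose first
vertices are distinct. Let $\mu_i$ be the mean feature vector of the $i$th
triple, and require $x_v=e_i$ for its first vertex $v$. Minimize the
right-hand side of Eq.~\eqref{eq:expected} under these constraints and those
of Eq.~\eqref{eq:lp}, and round the solution. Since $R(e_i)=i$ almost surely,
no group is empty. Return the best partition found.

We use the sampling argument of Inaba, Katoh, and Imai~\cite{IKI}. Let $S$ be
a group of an optimal solution, with mean $\bar\mu$ and loss $L_2(S)$. For any
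$\mu$,
\[
 \sum_{v\in S}\|a(v)-\mu\|^2=L_2(S)+|S|\,\|\mu-\bar\mu\|^2.
\]
If $\mu$ is the mean of three independent uniform samples from $S$, the last
term has expectation $L_2(S)/3$. Hence, for one of the enumerated sequences,
the optimal partition is feasible and its assignment cost is at most $4/3$
times its $L_2$ loss. By Eq.~\eqref{eq:slack}, the program for this sequence
has value at most $\alpha^*$ times the optimum of \dgs.
Lemma~\ref{lem:moves} gives the claim.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

We improved the $k-1$ guarantee for \prb{} whenever both penalties are
positive, and showed that it is optimal, even for $L_2$ loss, when one of them
is zero. For arbitrary costs, the best possible ratio is $(1+o(1))\gamma$ over
the whole range of penalties, and it is exactly $\gamma$ for three groups. All
optimality statements rest on the Unique Games Conjecture.

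Two questions remain. We have not determined the lower-order term for $k\ge4$
and finite $r$. For $L_2$ loss with $r$ proportional to $k$, our bounds differ
by a factor of at most $2+o(1)$, and an algorithm that uses the geometry of
the centroids may do better there.

\end{document}
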